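# Asymptotic Equivalence for Regression Models with Discontinuous Variance Function

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine when a random design regression model with unknown mean and discontinuous variance function is asymptotically equivalent, in Le Cam's sense, to Gaussian white noise. The design and error densities are known, and the error density is smooth with a skewed scale score, as for normal, logistic and Student errors. The mean and the log variance are Hölder functions of order above 1/2, plus a step function of height at most $\Delta$ with at most $K$ jumps at unknown, arbitrarily close points. For $2\le K\le n$, equivalence holds if and only if $K\Delta^2\log(en/K)\to0$. When this fails, no choice of link function restores it. For a single interior jump the condition is $\Delta\to0$. If that single jump stays bounded away from zero, the model splits into white noise with a known change point and a Poisson experiment for the location. We also obtain matching bounds, up to explicit remainders, for the Le Cam distance over balls of quadratic variation.

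KEY WORDS. *Change point; Heteroscedasticity; Le Cam distance; Martingale embedding; Quadratic variation; White noise.*

## 1. Introduction

Consider the random design regression model

$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the mean $m$ and the variance function $v$ are unknown and $v$ may have jumps. Kang and Huh (2002) treated one jump. They gave a location estimator with rate $n^{-1}$, described its limit by a Brownian motion, and found that their estimator of $v$ has the same $L_2$ rate as if the location were known. Two questions lie behind these statements. When does a Gaussian description of a model with jumps remain valid? Do the location and the function separate for all procedures, and not only for one estimator?

Both are questions of asymptotic equivalence, which transfers the risks of all procedures, under all bounded losses, from one model to another. Equivalence to white noise is known for Gaussian regression with fixed design (Brown and Low, 1996) and random design (Brown et al., 2002; Reiss, 2008; Jirak, Meister and Rohde, 2026). It is also known for density estimation (Nussbaum, 1996), non-Gaussian regression (Grama and Nussbaum, 2002), and Gaussian regression with a smooth unknown variance (Carter, 2007). Ray and Schmidt-Hieber (2018) studied the order of the Le Cam distance for Hölder densities.

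These results rest on smoothness of order at least 1/2, in a sense that just excludes a jump at an unknown point. The criterion of Brown and Low does admit shrinking jumps. For the mean of a homoscedastic Gaussian model on a regular grid, it gives the sufficient condition $K\Delta^2\to0$. For jumps of fixed size, compound Poisson limits of local likelihoods are known in parametric models; see Dachian and Negri (2011) and Grønneberg, Hermansen and Hjort (2026). We know of no earlier global equivalence theorem for (1) with unknown change points.

In this paper we answer both questions for known design and error densities satisfying the conditions of Section 2. One interior jump is compatible with white noise as soon as $\Delta\to0$. Two jumps already require $\Delta^2\log n\to0$, and $K$ jumps, $2\le K\le n$, require exactly $K\Delta^2\log(en/K)\to0$. The logarithm is forced by the skewness of the scale score: an increase in variance is not the mirror image of a decrease. For one jump of fixed size, we prove that location and function separate at the level of experiments.

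Our approach avoids the Hungarian construction that is usual for non-Gaussian scores. We embed each score in a Brownian motion and, at every instant, rotate an empirical Haar basis onto the ordinary one. Girsanov's theorem then bounds the error. Martingale embeddings were used for central limit theorems by Eldan, Mikulincer and Zhai (2020), and multiscale isometries for Gaussian random designs by Reiss (2008). The passage from local to global equivalence follows Nussbaum (1996). The use of Bayes risks in product experiments for lower bounds follows Brown and Zhang (1998).

## 2. Experiments and theoretical properties

Write $\theta=(m,\tfrac12\log v)$. All parameter functions take values in a fixed disc $\mathcal K=\{t\in\mathbb R^2:|t|\le2L\}$. We make the following assumptions on model (1).

(A.1) The $X_i$ are independent and uniform on $[0,1]$. The $\varepsilon_i$ are independent of them and of each other. They have a known, positive, twice continuously differentiable density $g$ with mean 0 and variance 1.

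A known design density bounded away from 0 and $\infty$ is reduced to (A.1) by its distribution function. Put

$$p_t(y)=e^{-t_2}g\big(e^{-t_2}(y-t_1)\big),\qquad r_t=\sqrt{p_t/g}-1,\qquad s=(s_1,s_2)=\Big(-\frac{g'}g,\,-1-\frac{yg'}g\Big).$$

Let $F_g$ and $\Phi$ be the error and standard normal distribution functions, and let $\tilde s=s\circ F_g^{-1}\circ\Phi$.

(A.2) For small $|t|$, $\|r_t-t\cdot s/2\|_{L_4(g)}\le C|t|^2$. Moreover $|\tilde s'(z)|\le C(1+|z|)$ for all $z$.

(A.3) $E\,s_2(\varepsilon)^3\ne0$.

Normal, logistic and Student errors with more than two degrees of freedom satisfy these conditions after standardization. In the normal case $\tilde s(z)=(z,z^2-1)$ and $Es_2^3=8$.

Let $\mathcal E_n$ be the experiment (1). A *link* is a measurable map $\Gamma$ from $\mathcal K$ to a separable Hilbert space, possibly depending on $n$. It defines the white noise experiment

$$dZ(x)=\Gamma(\theta(x))\,dx+n^{-1/2}d\mathbb W(x),\qquad0\le x\le1, \tag{2}$$

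where $\mathbb W$ is a cylindrical Brownian motion. Let $\mathcal G_n$ be (2) with the canonical link $\Gamma(t)=2\sqrt{p_t}\in L_2(\mathbb R)$.

The Le Cam distance between two experiments over a class $\Theta$ is the infimum of the numbers $\epsilon$ such that each can be mapped to the other by a Markov kernel, with total variation error at most $\epsilon$ for all $\theta\in\Theta$. Write $D_n(\Theta)$ for the distance between $\mathcal E_n$ and $\mathcal G_n$. Write $D_n^*(\Theta)$ for the infimum over all links of the distance between $\mathcal E_n$ and (2). Thus $D_n^*\le D_n$.

Define the quadratic variation at mesh $\delta$ by

$$Q_\delta(\theta)=\sup\sum_j|\theta(y_j)-\theta(x_j)|^2,$$

where the supremum is over finite families of nonoverlapping intervals $[x_j,y_j]$ of length at most $\delta$. Let $\mathcal Q(\delta,q)=\{\theta:Q_\delta(\theta)\le q\}$. This class restricts neither the number nor the spacing of the jumps of $m$ and $v$.

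**Theorem 1.** *Suppose that (A.1) and (A.2) hold. For all large $n$, all $n^{-1/2}\le\delta\le1$ and all $q>0$,*

$$D_n(\mathcal Q(\delta,q))\le C\sqrt{q\log n}+C\frac{\log n}{\delta\sqrt n}. \tag{3}$$

*If (A.3) also holds, then*

$$D_n^*(\mathcal Q(\delta,q))\ge c\min\big\{1,\sqrt{q\log n}\big\}-Cn^{-1/4}\sqrt{\log n}. \tag{4}$$

*The positive constants depend only on $g$ and $L$.*

Next we fix the number and size of the jumps. Fix $1/2<\alpha\le1$, and let $\mathcal C$ consist of the functions with $|\theta_c|\le L$ and $|\theta_c(x)-\theta_c(y)|\le L|x-y|^\alpha$. For $\Delta\le L$, let $\Theta(K,\Delta)$ consist of the sums $\theta_c+\theta_d$, where $\theta_c\in\mathcal C$ and $\theta_d$ is a left-continuous step function with at most $K$ jumps and $|\theta_d|\le\Delta$.

**Theorem 2.** *Suppose that (A.1)–(A.3) hold and $2\le K_n\le n$. Then $D_n(\Theta(K_n,\Delta_n))\to0$ if and only if*

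$$K_n\Delta_n^2\log(en/K_n)\to0. \tag{5}$$

*If (5) fails, then $\limsup_nD_n^*(\Theta(K_n,\Delta_n))>0$. Sufficiency does not need (A.3).*

**Remark.** *The lower bounds use only $m=0$ and variance functions with two values. When $m$ is known, the proofs of the upper bounds apply with a scalar parameter and the link $\frac12(Es_2^2)^{1/2}\log v$. For normal errors, (2) is then $dZ=2^{-1/2}\log v\,dx+n^{-1/2}d\mathbb W$.*

We turn to a single change point. Fix $0<\tau_0<1/2$, and let $\Theta_1(\Delta',\Delta)$ consist of the functions

$$\theta=\theta_c+d\,1_{(\tau,1]},\qquad\theta_c\in\mathcal C,\quad\tau_0\le\tau\le1-\tau_0,\quad\Delta'\le|d|\le\Delta .$$

With $l=\lceil\log n\rceil$, define an experiment $\mathcal F_n$ with three observations. The last two are independent given the first.

1. A point $\tau^*=(\lfloor n\tau\rfloor+V)/n$, where $V$ is unobserved and uniform on $\{-l,\dots,l\}$.
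2. The white noise $\mathcal G_n$ with parameter $\theta^*=\theta_c+d\,1_{(\tau^*,1]}$.
3. A Poisson process on $[\tau^*-2l/n,\tau^*+2l/n]\times\mathbb R$, with intensity $np_{\theta(\tau-)}(y)$ for $x\le\tau$ and $np_{\theta(\tau+)}(y)$ for $x>\tau$.

**Theorem 3.** *Suppose that (A.1) and (A.2) hold.*

*(a) If $\Delta_n\to0$, then $D_n(\Theta_1(0,\Delta_n))\to0$. Otherwise $\limsup_nD^*_n(\Theta_1(0,\Delta_n))>0$.*

*(b) For fixed $0<\Delta'\le L$, the Le Cam distance between $\mathcal E_n$ and $\mathcal F_n$ over $\Theta_1(\Delta',L)$ tends to zero.*

Given $\tau^*$, the white noise in $\mathcal F_n$ has a known change point and does not involve $\tau$. The Poisson process involves the functions only through their two levels at the jump. Part (b) therefore gives an experiment-level form of the separation noticed by Kang and Huh. Part (a) shows that for a fixed jump the location experiment cannot be replaced by white noise.

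## 3. Numerical properties

The asymmetry behind (5) can be computed exactly for normal errors; no simulation is involved. Suppose that the variance is multiplied by $\rho$ on a short interval. The Kullback–Leibler information per observation in the interval is

$$I_{\mathcal E}=\tfrac12(\rho-1-\log\rho)\ \text{ in }\mathcal E_n,\qquad I_{\mathcal G}=4\Big\{1-\Big(\frac{2\sqrt\rho}{1+\rho}\Big)^{1/2}\Big\}\ \text{ in }\mathcal G_n .$$

| $\rho$ | 1/9 | 1/2 | 1/1.2 | 1.2 | 2 | 9 |
|---|---|---|---|---|---|---|
| $I_{\mathcal E}/I_{\mathcal G}$ | 0.73 | 0.83 | 0.94 | 1.07 | 1.32 | 3.22 |

For $\rho=e^{\pm2\Delta}$ the ratio is $1\pm2\Delta/3+O(\Delta^2)$. Finding a hidden interval takes information of order $\log n$, with fluctuations of order $\sqrt{\log n}$. This suggests that the discrepancy matters when $\Delta\sqrt{\log n}$ is of order one. Lemma 3 proves it.

## 4. Proofs

We write $\lesssim$ for inequality up to a constant. For an interval $I$, put $k_I=n|I|$. Let $\bar u_I$ be the average of a function $u$ over $I$, let $\operatorname{var}_I(u)$ be the average of $|u-\bar u_I|^2$, and let $\|u\|_I=\sup_I|u|$. The oscillation of $\theta$ on $I$ is $\operatorname{osc}_I$.

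### 4.1. A local coupling

A *pilot* is a finite partition $\mathcal B$ of $[0,1]$ into intervals $B$ with $k_B\ge1$, together with a $\mathcal K$-valued function $\theta_0$ that is constant on each $B$. Halve each $B$ repeatedly until $1\le k_I<2$. Let $\mathcal D(B)$ be the set of all intervals obtained, including $B$, and call the last ones leaves. For $h=\theta-\theta_0$, define

$$\operatorname{cost}=\sum_{B\in\mathcal B}\Big\{\|h\|_B^2+\sum_{I\in\mathcal D(B)}\operatorname{var}_I(h)+\big(1+\|h\|_B^2\log k_B\big)\,n\int_B|h|^4\Big\}. \tag{6}$$

**Proposition 1.** *For every pilot there are Markov kernels from $\mathcal E_n$ to $\mathcal G_n$ and back, depending only on the pilot, whose total variation errors at every $\theta$ are at most $C\sqrt{\operatorname{cost}}$.*

We first construct the rotation. Let $\mathcal H$ be the space of $\mathbb R^2$-valued functions that are constant on leaves, with squared norm $n\int|u|^2$. Let $\Pi$ be the projection onto $\mathcal H$. Given points $X_i$ and vectors $a_i\in\mathbb R^2$, put

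$$Au=(a_i\cdot u(X_i))_{i\le n}\in\mathbb R^n\subset\mathbb R^n\oplus\mathcal H.$$

**Lemma 1.** *There is a linear isometry $U:\mathcal H\to\mathbb R^n\oplus\mathcal H$, a Borel function of $(X_i,a_i)_{i\le n}$, with the following property. Suppose that the pairs $(X_i,a_i)$ are i.i.d., $X_i$ is uniform, and $E(|a_i|^4\mid X_i)\le C$. Put $R(x)=E(a_ia_i^\top\mid X_i=x)-\mathrm{Id}$. If $\|R\|\le\eta$ and $|u|\le\eta$ for a function $\eta\le1/8$, then*

$$E|Au-U\Pi u|^2\lesssim\sum_B\Big\{\|\eta\|_B^2+\sum_{I\in\mathcal D(B)}\operatorname{var}_I(u)+\big(1+\|\eta\|_B^2\log k_B\big)\,n\int_B\eta^4\Big\}.$$

*Proof.* Let $V_I=\{A(c1_I):c\in\mathbb R^2\}$. For a nonleaf $I$ with halves $I',I''$, let $P_I$ be the projection onto $(V_{I'}\oplus V_{I''})\ominus V_I$. Put $\psi_I=k_I^{-1/2}(1_{I'}-1_{I''})$, and write $u_I=n\int u\psi_I$ for Haar coefficients.

Define $N_Ic=P_IA(c\psi_I)$ and take the polar decomposition $N_I=U_I|N_I|$. On $\ker N_I$ set $U_Ic=c\psi_I$ in the summand $\mathcal H$, so that $U_I$ is an isometry. Put $U(c\psi_I)=U_Ic$. Define $U(ck_B^{-1/2}1_B)$ in the same way from the map $c\mapsto A(ck_B^{-1/2}1_B)$. All these ranges are orthogonal, so $U$ is an isometry.

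By orthogonality, $|Au-U\Pi u|^2$ is the sum of the terms $e_I^2=|P_IAu-U_Iu_I|^2$, one corresponding term for each block, and a remainder. The remainder is at most $|A(u-\Pi u)|^2$, whose mean is $\lesssim\sum_{\text{leaves}}\operatorname{var}_I(u)$.

Fix a nonleaf $I\subset B$ and write $k=k_I$. For an interval $J$, set

$$G_J=k_J^{-1}\sum_{X_i\in J}a_ia_i^\top,\qquad\beta_J=k_J^{-1}\sum_{X_i\in J}a_ia_i^\top\{u(X_i)-\bar u_J\},\qquad b_J=E\beta_J .$$

Let $\xi=\max_{J=I',I''}\|G_J-\mathrm{Id}\|$. For $J=I',I''$, variance calculations and the Cauchy–Schwarz inequality give

$$E\xi^2\lesssim k^{-1}+\bar\eta_I^2,\qquad kE|\beta_J-b_J|^2\lesssim\operatorname{var}_I(u),\qquad|b_J|^2\lesssim\min\Big\{\operatorname{var}_I(u),\ \frac nk\int_I\eta^4\Big\}. \tag{7}$$

Also $|u_I|^2\le k\operatorname{var}_I(u)$.

On the event $\{\xi>1/2\}$, use $e_I\le|A((u-\bar u_I)1_I)|+|u_I|$. This event has probability $\lesssim1/k$ by Chebyshev's inequality. For each $i$ it implies that either $|a_i|^2>k/32$, or one of the two matrices with observation $i$ removed differs from $\mathrm{Id}$ by more than $7/16$. The latter event is independent of $(X_i,a_i)$ and has probability $\lesssim1/k$. The fourth moment bound therefore gives $E(e_I^2;\xi>1/2)\lesssim\operatorname{var}_I(u)$.

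On $\{\xi\le1/2\}$, the projection of $Au$ onto $V_J$ is $A((\bar u_J+G_J^{-1}\beta_J)1_J)$. Hence

$$P_IAu=N_I\Big\{u_I+\tfrac12\sqrt k\,\big(G_{I'}^{-1}\beta_{I'}-G_{I''}^{-1}\beta_{I''}\big)\Big\}.$$

Moreover

$$N_I^\top N_I=G_I-\tfrac14(G_{I'}-G_{I''})G_I^{-1}(G_{I'}-G_{I''}),$$

so $\||N_I|-\mathrm{Id}\|\lesssim\xi$. Write $G_J^{-1}\beta_J=b_J+(G_J^{-1}-\mathrm{Id})b_J+G_J^{-1}(\beta_J-b_J)$ and apply (7). Together with the previous paragraph, this gives

$$Ee_I^2\lesssim\operatorname{var}_I(u)+\bar\eta_I^2|u_I|^2+k|b_{I'}-b_{I''}|^2+\|\eta\|_B^2\,n\int_I\eta^4 . \tag{8}$$

Since $b_J=\overline{(Ru)}_J-\bar R_J\bar u_J$, we have

$$\tfrac12\sqrt k\,(b_{I'}-b_{I''})=(Ru)_I-R_I\bar u_I-\bar R_Iu_I .$$

Bessel's inequality gives $\sum_{I\subset B}|(Ru)_I|^2\le n\int_B\eta^4$. Let $\eta^*$ be the dyadic maximal function of $\eta$ on $B$, and let $\mathsf S$ denote the Haar square function. The Cauchy–Schwarz inequality and the $L_4$ inequalities of Doob and Burkholder give

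$$\sum_{I\subset B}\bar\eta_I^2\big(|u_I|^2+\|R_I\|^2\big)\le n\int_B(\eta^*)^2\{(\mathsf Su)^2+(\mathsf SR)^2\}\lesssim n\int_B\eta^4 .$$

There are at most $\log_2k_B$ levels of nonleaves, so (8) sums to the stated bound.

Finally, the term for the block $B$ is $\lesssim k_B(\|G_B-\mathrm{Id}\|^2|\bar u_B|^2+|\beta_B|^2)$ when $\|G_B-\mathrm{Id}\|\le1/2$. The complementary event is handled as above, with $u1_B$ in place of $(u-\bar u_I)1_I$. The mean of this term is thus $\lesssim\|\eta\|_B^2+n\int_B\eta^4$. ∎

*Proof of Proposition 1.* It suffices to couple the two experiments under $\theta_0$, without reference to $\theta$, so that their likelihood ratios $\mathsf L,\mathsf L'$ satisfy $(E|\mathsf L-\mathsf L'|)^2\lesssim\operatorname{cost}$. The conditional distributions of the coupling are then the required kernels.

Standardize the responses on each block by $\theta_0=(m_0,\frac12\log v_0)$. The parameter becomes $h=((m-m_0)/\sqrt{v_0},\frac12\log(v/v_0))$, which changes (6) by a bounded factor. We may assume that $\sup|h|$ is below a small constant, since otherwise the claim is trivial.

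*Embedding one score.* Let $W$ be a Brownian motion and $\varepsilon=F_g^{-1}(\Phi(W_1))$. By (A.2), $Es=0$, and Itô's formula gives

$$s(\varepsilon)=\int_0^1\gamma_t\,dW_t,\qquad\gamma_t=E\{\tilde s'(W_1)\mid W_t\},\qquad|\gamma_t|\lesssim1+|W_t| .$$

The matrices $\Sigma_t=E\gamma_t\gamma_t^\top$ are bounded, and $\int_0^1\Sigma_t\,dt=\mathcal I:=Ess^\top$. The matrix $\mathcal I$ is nonsingular, because $(c_1+c_2y)g(y)$ is constant only if $c_1=c_2=0$. In particular the two components of $\tilde s'$ are linearly independent.

We claim that $a_t=\Sigma_t^{-1/2}\gamma_t$ is well defined for $t>0$ and that $\sup_tE|a_t|^8<\infty$. Choose a basis $f_1,f_2$ of the span of the components of $\tilde s'$ whose Hermite expansions start at different degrees $j_1,j_2$. Regard $t^{-j_i/2}E\{f_i(W_1)\mid W_t\}$ as a function of the standard normal variable $W_t/\sqrt t$. Conditioning multiplies the $j$th Hermite coefficient by $t^{j/2}$, and $\|H_j\|_8\le7^{j/2}\|H_j\|_2$. So these two functions extend continuously in $L_8$ to $0\le t\le1$, and at $t=0$ they are nonzero multiples of $H_{j_1}$ and $H_{j_2}$. They are linearly independent for every $t$. By compactness the $L_8$ and $L_2$ norms are uniformly equivalent on their spans, which proves the claim.

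For small $z\in\mathbb R^2$, put

$$\Lambda_z=\exp\Big\{\int_0^1z\cdot\gamma_t\,dW_t-\tfrac12\int_0^1(z\cdot\gamma_t)^2dt\Big\}.$$

Both $|s(\varepsilon)|$ and $\int|\gamma_t|^2dt$ are $\lesssim1+\sup_tW_t^2$, which has an exponential moment. Hence $E\Lambda_z=1$ by Novikov's criterion. Taylor's formula and (A.2) give

$$\|\Lambda_z-1\|_2\lesssim|z|,\qquad\big\|\Lambda_z^{1/2}-(p_z/g)^{1/2}(\varepsilon)\big\|_2\lesssim|z|^2 . \tag{9}$$

*Rotating all scores.* Generate the errors from independent copies $W^1,\dots,W^n$, and let $\Lambda=\prod_i\Lambda_{h(X_i)}(W^i)$. By (9) and subadditivity of the squared Hellinger distance,

$$(E|\mathsf L-\Lambda|)^2\lesssim n\int|h|^4.$$

Adjoin an independent Brownian motion in $\mathcal H$ to obtain a Brownian motion $\mathbf W$ in $\mathbb R^n\oplus\mathcal H$. Let $A_t,U_t$ be the maps of Lemma 1 for $(X_i,a^i_t)_{i\le n}$. By Lévy's characterization, $\widetilde W_t=\int_0^tU_r^\top d\mathbf W_r$ is a standard Brownian motion in $\mathcal H$. Thus $\zeta=\int_0^1\Sigma_t^{1/2}d\widetilde W_t$ is exactly Gaussian, and its covariance is pointwise multiplication by $\mathcal I$. Put

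$$\Lambda'=\exp\{\langle\Pi h,\zeta\rangle-\tfrac12\langle\Pi h,\mathcal I\,\Pi h\rangle\}.$$

With $u_t=\Sigma_t^{1/2}h$, the variables $\Lambda$ and $\Lambda'$ are stochastic exponentials with integrands $A_tu_t$ and $U_t\Pi u_t$. Girsanov's theorem and Pinsker's inequality give

$$(E|\Lambda-\Lambda'|)^2\le\int_0^1E\big\{\Lambda\,|A_tu_t-U_t\Pi u_t|^2\big\}\,dt. \tag{10}$$

Under the law with density $\Lambda$, the pairs $(X_i,a_t^i)$ are i.i.d. and $X_i$ is uniform. By (9) and the eighth moment bound, Lemma 1 applies with $\eta=C|h|$. So (10) is $\lesssim\operatorname{cost}$.

*The white noise.* In $\mathcal G_n$ under $\theta_0$, the linear form

$$u\mapsto\sqrt n\int\big\langle(u(x)\cdot s)\sqrt g,\,d\mathbb W(x)\big\rangle,\qquad u\in\mathcal H,$$

has the same law as $\langle\cdot,\zeta\rangle$. Generate $\mathbb W$ conditionally on these two forms being equal. Then $\mathsf L'$ and $\Lambda'$ are the likelihood ratios of the drifts $2r_h\sqrt g$ and $(\Pi h\cdot s)\sqrt g$. By (A.2),

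$$(E|\mathsf L'-\Lambda'|)^2\lesssim n\int|h|^4+n\int|h-\Pi h|^2\lesssim\operatorname{cost}.$$

No step of the coupling used $\theta$, and the triangle inequality finishes the proof. ∎

### 4.2. Upper bounds in Theorems 1 and 2

Split each experiment into two independent halves. A pilot computed from the first regression half lets us exchange the second for white noise, by Proposition 1. A pilot computed from that white noise lets us exchange the first. The two white noises together are equivalent to $\mathcal G_n$ by sufficiency. It is therefore enough to construct, in each experiment, a pilot with finitely many possible values for which $E\min(1,\sqrt{\operatorname{cost}})$ is uniformly small. Halving $n$ affects only constants.

The maps $t\mapsto p_t\in L_1$ and $t\mapsto\sqrt{p_t}\in L_2$ are injective and continuously differentiable, with injective derivatives. This follows from (A.2), the location-scale structure and the nonsingularity of $\mathcal I$. For each map, the difference quotients over $\mathcal K$ have compact closure not containing zero. Hence finitely many linear functionals give a bi-Lipschitz map $T$ on $\mathcal K$. In $\mathcal E_n$ it has the form $T(t)=\int\phi\,p_t$ with $\phi$ bounded. In $\mathcal G_n$ it has the form $T(t)=2\int\phi\sqrt{p_t}$ with $\phi\in L_2$.

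Accordingly, put $\Xi(x)=n^{-1}\sum_{X_i\le x}\phi(Y_i)$ or $\Xi(x)=\langle\phi,Z(x)\rangle$. Let $\widehat T_I$ be the increment of $\Xi$ over $I$, divided by $|I|$. Consider any fixed family of at most $2n$ intervals with $k_I\ge\log n$. By Bernstein's inequality or the Gaussian tail bound, with probability at least $1-1/n$ all of them satisfy

$$\big|\widehat T_I-\overline{T(\theta)}_I\big|\le C_0\rho_I,\qquad\rho_I=\sqrt{\log n/k_I}. \tag{11}$$

Pilot values will lie in a finite $1/n$-net of $\mathcal K$.

*Proof of (3).* Put $q'=q+\log n/(n\delta^2)$. We may assume that $q'\log n$ is small. Cut $[0,1]$ into $\lceil1/\delta\rceil$ equal initial intervals, and consider their dyadic subintervals with $k_I\ge\log n$.

Call $I$ *rough* if $\operatorname{osc}_I>\rho_I$. Ancestors of rough intervals are rough, and no interval with $k_I\le(\log n)/q$ is rough. So the maximal intervals that are not rough form a partition $\mathcal J$. Each of its members is initial or is a child of a rough interval. Each rough interval contains a minimal rough one, the minimal ones are disjoint, and $\rho_I^2$ halves on passing to a parent. Therefore

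$$\sum_{J\in\mathcal J}\rho_J^2\lesssim\frac{\log n}{n\delta^2}+\sum_{I\text{ minimal rough}}\operatorname{osc}_I^2\le q'. \tag{12}$$

We now use a multiresolution criterion in the spirit of Davies and Kovac (2001). Accept $I$ if some net point $t$ satisfies $|\widehat T_{I_1}-T(t)|\le C_1\rho_{I_1}$ for all $I_1\subset I$ in the family. For large $C_1$, (11) implies that every $J\in\mathcal J$ is accepted. Let $\mathcal B$ consist of the maximal accepted intervals, and let $\theta_0$ take the corresponding values $t$. If these intervals do not cover $[0,1]$, use any fixed pilot.

On (11), $\mathcal B$ is coarser than $\mathcal J$, and $|h|\lesssim\rho_J$ on each $J\in\mathcal J$. By (12),

$$\sum_B\|h\|_B^2\lesssim q',\qquad n\int|h|^4\lesssim\sum_Jk_J\rho_J^4\lesssim q'\log n .$$

In particular $\|h\|_B^2\log k_B\lesssim1$. Each of the $O(\log n)$ dyadic levels contributes at most $q$ to $\sum_I\operatorname{var}_I(h)$. Thus $\operatorname{cost}\lesssim q'\log n$, which gives (3). ∎

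We also need a *regular pilot*. Put $\delta_n=n^{-1/(2\alpha+1)}$ and $\epsilon_n=\delta_n^\alpha\sqrt{\log n}$. On fixed blocks of length comparable to $\delta_n$, let $\hat\theta_B$ minimize $|\widehat T_B-T(t)|$ over the net. On (11),

$$\|\theta-\hat\theta_B\|_B\lesssim\operatorname{osc}_B+\epsilon_n.$$

A block of length $O(\delta_n)$ on which $|h|\lesssim\epsilon_n$ and $h$ is $\alpha$-Hölder contributes $O(\delta_n^{2\alpha}\log^2n)$ to (6). Hence $O(1/\delta_n)$ such blocks contribute

$$O(\delta_n^{2\alpha-1}\log^2n)=o(1). \tag{13}$$

*Sufficiency in Theorem 2.* On $\Theta(K,\Delta)$ we have $Q_\delta\le2L^2\delta^{2\alpha-1}+8K\Delta^2$. For $K\le n^{0.9}$, apply (3) with $\delta=n^{-1/4}$.

For $K>n^{0.9}$, (5) gives $\Delta\le\epsilon_n$ eventually, and we use the regular pilot. The only contribution beyond (13) is

$$\sum_I\operatorname{var}_I(\theta_d)\lesssim\Delta^2\sum_{j\ge0}\min(K,n2^{-j})\lesssim K\Delta^2\log(en/K)\to0.\qquad∎$$

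### 4.3. Lower bounds in Theorems 1 and 2

Take $m=0$, and let $S$ range over a finite family of subsets of $[0,1]$. Compare the submodels $\theta_2=\Delta1_S$ and $\theta_2=\Delta-\Delta1_S$, both indexed by $S$. For every link, the map

$$Z(x)\mapsto\{\Gamma(0,0)+\Gamma(0,\Delta)\}x-Z(x)$$

exchanges their white noise versions. So $2D_n^*$ is at least the distance between their regression versions. After rescaling the responses in the second submodel, these have $\theta_2=\pm\Delta1_S$.

We replace $n$ by a Poisson variable with mean $n$, which makes disjoint intervals independent. This can be done by deleting observations or adding observations drawn under $\theta=0$. The expected number involved is at most $\sqrt n$, so the Hellinger bound shows that the error is

$$O\big(n^{1/4}\Delta\max_S|S|^{1/2}\big). \tag{14}$$

**Lemma 2.** *Let two experiments have a common finite parameter set with the uniform prior. Let $\Psi(\omega,a)$ be a continuous gain function on a compact action set, with Bayes values $v_+$ and $v_-$. Suppose that $E\sup_aE(\Psi^2\mid\text{data})\le\sigma^2$ in both. Then the Le Cam distance $D$ between their $M$-fold products satisfies*

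$$D\ge\frac{t^2}{(t+3)^2},\qquad t=\frac{\sqrt M\,|v_+-v_-|}{\sigma}.$$

*Proof.* Say $v_+>v_-$. Consider $\{\sum_j\Psi(\omega_j,a_j)-Mv_+\}/(\sigma\sqrt M)$. Under the Bayes rule in the first product, call this variable $R_+$; it has mean 0 and variance at most 1. For any $D'>D$, some rule in the second product gives a variable $R_-$ that can be coupled with $R_+$ so that $P(R_+\ne R_-)\le D'$.

In $R_-$, raise the posterior mean of each gain to its maximum over actions, keeping the centred part unchanged. This gives $R'\ge R_-$ with mean $-t$. Its variance is at most 2, because the $\omega_j$ are independent given the data and actions, and the maxima are independent. Hence

$$t=E(R_+-R')\le\sqrt{D'}\,\|R_+-R'\|_2\le\sqrt{D'}\,(t+3).\qquad∎$$

The first construction hides a short interval. Let $N=\lfloor n^{1/4}\rfloor$, $\lambda=\log N$ and $r_\pm=r_{(0,\pm\Delta)}$. Scale invariance gives $Er_+^2=Er_-^2$. Put $k=\lambda/(2Er_+^2)\asymp\lambda/\Delta^2$. A cell consists of $N$ slots of length $k/n$, and $S$ is one slot chosen uniformly. Let $v_\pm$ be the largest probabilities of identifying it.

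**Lemma 3.** *There is $c_2>0$ such that, for large $n$ and $n^{-1/4}\le\Delta\le c_2/\sqrt\lambda$, we have $|v_+-v_-|\gtrsim\Delta\sqrt\lambda$.*

*Proof.* Let $\xi$ be the log likelihood ratio of one slot. It is compound Poisson with jumps $2\log(1+r)$, where $r=r_\pm$. For all $r>-1$,

$$2(1+r)^2\log(1+r)=2r+3r^2+\tfrac23r^3+O(r^4),$$

$$(1+r)^2\log^2(1+r)=r^2+O(|r|^3),\qquad(1+r)^2|\log(1+r)|^3\lesssim|r|^3 .$$

Also $E(2r+r^2)=0$. By (A.2), when the slot is the true one, $\xi$ has mean and variance

$$\mu_\pm=\lambda\pm\lambda\Delta\frac{Es_2^3}{6Es_2^2}+O(\lambda\Delta^2),\qquad\sigma_\pm^2=2\lambda\{1+O(\Delta)\}. \tag{15}$$

By the Berry–Esseen theorem, its distribution function $F_\pm$ is within $O(k^{-1/2})=O(\Delta/\sqrt\lambda)$ of the corresponding normal one.

Let $P_0$ be the law under $\theta=0$, and put

$$H_\pm(t)=e^tP_0(\xi>t)=\int_0^\infty e^{-z}\{F_\pm(t+z)-F_\pm(t)\}\,dz .$$

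This is the density of $\xi-\mathsf e$ for the true slot, where $\mathsf e$ is an independent standard exponential variable. By (15), both $H_\pm$ are uniformly within $O(\Delta)$ of the density obtained from $\xi\sim\mathcal N(\lambda,2\lambda)$. So $|H_+-H_-|\lesssim\Delta$. For small $c_2$, we also have $H_\pm\gtrsim\lambda^{-1/2}$ on $[\lambda-\sqrt\lambda,\lambda]$.

The Bayes values are

$$v_\pm=N^{-1}E_0\max_{j\le N}e^{\xi_j}=N^{-1}\int e^t\big[1-\{1-e^{-t}H_\pm(t)\}^N\big]\,dt .$$

By the mean value theorem, $v_+-v_-=\int\chi\,(H_+-H_-)$, where $\chi(t)=(1-x_t)^{N-1}$ and $x_t$ lies between the two values of $P_0(\xi>t)$. For $u\ge0$, the bounds on $H_\pm$ and the monotonicity of these tails give

$$1-\chi(\lambda+u)\le e^{-u},\qquad\chi(\lambda-u)\le\exp\big(-c\,e^{\min(u,\sqrt\lambda)}/\sqrt\lambda\big).$$

The last bound is below $1/n$ for $u\ge\sqrt\lambda$. Consequently

$$v_+-v_-=\int_\lambda^\infty(H_+-H_-)+O(\Delta\log\lambda).$$

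By the normal approximation, the integral equals

$$E\Big\{\Phi\Big(\frac{\mu_+-\lambda-\mathsf e}{\sqrt{2\lambda}}\Big)-\Phi\Big(\frac{\mu_--\lambda-\mathsf e}{\sqrt{2\lambda}}\Big)\Big\}+O(\Delta).$$

By (15) and (A.3), the expectation has absolute value $\gtrsim\Delta\sqrt\lambda$. This dominates the errors. ∎

*Proof of (4).* Use one cell and $\Delta=\min(\sqrt{q/2},c_2/\sqrt\lambda)$, so that $Q_\delta\le q$. If $\Delta<n^{-1/4}$, (4) is trivial. Otherwise $Nk\le n$ for large $n$. The gain lies in $[0,1]$, so the distance between the Poissonized submodels is at least $|v_+-v_-|$. The error (14) is $O(n^{-1/4}\sqrt{\log n})$. ∎

When jumps are numerous there is no room to hide intervals. The second construction collects the effect of skewness over all scales of one jump. Rescale a cell of length $k/n$ to $[0,k]$, where now $k=2^J$. Let $S=(\omega,k]$, with $\omega$ uniform on $\{1,\dots,k\}$.

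**Lemma 4.** *There are $k_1,c_3>0$ such that, if $k\ge k_1$ and $k\Delta\le c_3$, some gain function in Lemma 2 has $|v_+-v_-|\gtrsim J\Delta$ and $\sigma^2\lesssim J$.*

*Proof.* Let $Z_0\sim\mathcal N(0,Es_2^2/12)$ and $\varphi(x)=\log\cosh(x-x_0)$. Since $E\varphi''(Z_0)$ is not constant in $x_0$, we can choose $x_0$ with $E\varphi'''(Z_0)\ne0$. We have $\varphi(x)=\max_{|a|\le1}\{ax-\varphi^*(a)\}$, where the convex conjugate $\varphi^*$ is continuous on $[-1,1]$.

Consider the dyadic blocks $I\subset\{1,\dots,k\}$ of size $\kappa\ge\kappa_0$, where $\kappa_0$ is a large constant. Let $\chi_I$ be $1$ on the left half of $I$ and $-1$ on the right half. An action is a family $a_I\in[-1,1]$, and

$$\Psi(\omega,a)=\sum_{I\ni\omega}\big\{a_I\chi_I(\omega)-\Delta\sqrt\kappa\,\varphi^*(a_I)\big\}.$$

Let $\mathsf L(\omega)$ be the likelihood ratio with respect to $\theta=0$. Then $E_0\mathsf L(\omega)^2\le e^{Ck\Delta^2}$.

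For fixed $a$ and uniform $\omega$, the first terms in $\Psi$ are martingale differences bounded by 1. The second terms sum to $O(1)$. So the average of $\Psi^4$ over $\omega$ is $\lesssim J^2$, uniformly in $a$. The Cauchy–Schwarz inequality gives

$$E\sup_aE(\Psi^2\mid\text{data})=E_0\sup_a\frac1k\sum_\omega\mathsf L(\omega)\Psi(\omega,a)^2\lesssim J .$$

The Bayes values are

$$v_\pm=\sum_I\frac\kappa k\,E_0\max_{|a|\le1}\frac1\kappa\sum_{\omega\in I}\mathsf L(\omega)\big\{a\chi_I(\omega)-\Delta\sqrt\kappa\,\varphi^*(a)\big\}. \tag{16}$$

Here $\mathsf L(\omega)=\prod_{X_i>\omega}\{1+f(Y_i)\}$, with $f=2r_\pm+r_\pm^2$. The remainder $\mathsf L(\omega)-1-\sum_{X_i>\omega}f(Y_i)$ has second moment $e^x-1-x$, where $x=(k-\omega)Ef^2$. With (A.2) this gives, in $L_2(P_0)$,

$$\mathsf L(\omega)=1\pm\Delta\sum_{X_i>\omega}s_2(Y_i)+O(k\Delta^2).$$

So the expectation in (16) equals $\Delta\sqrt\kappa\,E_0\varphi(\pm Z_I)+O(k\Delta^2)$, where

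$$Z_I=\kappa^{-1/2}\sum_iw_I(X_i)s_2(Y_i),\qquad w_I(x)=\kappa^{-1}\sum_{\omega\in I,\ \omega<x}\chi_I(\omega).$$

The function $w_I$ is a discrete tent of height $1/2$. As $\kappa\to\infty$, $\kappa^{-1}\int w_I^2\to1/12$ and $\kappa^{-1}\int w_I^3\to1/32$.

Let $\nu$ be the Lévy measure of the centred compound Poisson variable $Z_I$. For $0\le u\le1$, let $Z^u$ be the sum of a compound Poisson variable with Lévy measure $u\nu$ and an independent centred normal variable with variance $(1-u)\int z^2d\nu$. Taylor's formula in the generator gives

$$\frac d{du}E\varphi(Z^u)=\frac16\int z^3d\nu\;E\varphi'''(Z^u)+O(1/\kappa).$$

The same calculation for $\varphi'''$ shows that $E\varphi'''(Z^u)\to E\varphi'''(Z_0)$ uniformly in $u$. Integrating in $u$, and repeating the argument for $-Z_I$, we find

$$\sqrt\kappa\,\{E_0\varphi(Z_I)-E_0\varphi(-Z_I)\}\to\tfrac1{96}\,Es_2^3\;E\varphi'''(Z_0)\ne0 .$$

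The weights $\kappa/k$ in (16) sum to one at each level. For large $\kappa_0$ and small $c_3$, every level therefore contributes at least $c\Delta$ in absolute value to $v_+-v_-$, always with the same sign. Take $k_1=\kappa_0^2$, so that there are at least $J/2$ levels. ∎

*Necessity in Theorem 2.* Pass to a subsequence and decrease $\Delta$ so that $K\Delta^2\log(en/K)$ equals a small positive constant. Each cell in either construction uses at most two jumps.

If $K\le n^{1/3}$, take $M=\lfloor K/2\rfloor$ cells from Lemma 3. They fit into $[0,1]$, since $MNk\lesssim n^{11/12}\log^2n$. The square of (14) is $O(n^{-1/2}M\log n)=o(1)$. Lemma 2 applies with $\sigma=1$ and $t^2\gtrsim K\Delta^2\log n$.

If $K>n^{1/3}$, take $M=\lfloor\min(K/2,n/(2k_1))\rfloor$ cells from Lemma 4. Let $k$ be the largest power of two not exceeding $\min(n/M,n^{1/20})$. Then $M\asymp K$ and $J\gtrsim\log(en/K)$. Since $\Delta\le n^{-1/6}$, we have $k\Delta\to0$. The square of (14) is $O(n^{-1/2}k)=o(1)$. Lemma 2 applies with $t^2\gtrsim MJ\Delta^2$.

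In both cases $t$ is bounded away from zero, and hence so is $D_n^*$. ∎

### 4.4. Proof of Theorem 3

*A location estimator.* In either experiment take the regular pilot on equal blocks, with values $\hat\theta_j$. Let $\hat\jmath$ maximize $|\hat\theta_{j+1}-\hat\theta_{j-1}|$, and call the maximum $\hat d$. On (11),

$$|d|-C\epsilon_n\le\hat d\le C(|d|+\epsilon_n).$$

Put $b_n=(n\delta_n)^{-1/3}$, so that $\epsilon_n=o(b_n)$, and suppose that $\hat d>b_n$. Then $\hat d\asymp|d|$, and $\tau$ lies in one of the blocks $\hat\jmath-1,\hat\jmath,\hat\jmath+1$. The estimates $\hat\theta_\pm=\hat\theta_{\hat\jmath\pm2}$ are within $O(\epsilon_n)$ of $\theta(\tau\pm)$.

With $T_\pm=T(\hat\theta_\pm)$, minimize the lower semicontinuous version of

$$x\mapsto(T_+-T_-)\cdot\{\Xi(x)-x(T_++T_-)/2\}$$

over the closure of these three blocks. Round the minimizer to a multiple $\tilde\tau$ of $1/n$. With $\Xi_0=\Xi-E\Xi$, the increment of the criterion from $\tau$ to $x$ is at least

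$$c|d|^2|x-\tau|-C|d|\,|\Xi_0(x)-\Xi_0(\tau)| .$$

Doob's inequality, after symmetrization in the regression case, gives

$$E\sup_{|x-\tau|\le w}|\Xi_0(x)-\Xi_0(\tau)|^2\lesssim w/n.$$

Summing Chebyshev's inequality over dyadic values of $w$ yields

$$P\big(\hat d>b_n,\ n|\tilde\tau-\tau|\ge u\big)\lesssim\frac1{u|d|^2}+\frac1n,\qquad u\ge2. \tag{17}$$

*Part (a), sufficiency.* If $\hat d\le b_n$, keep the regular pilot. On (11), $|d|\lesssim b_n$, and the block containing $\tau$ contributes $O(b_n^2\log n+n\delta_nb_n^4)=o(1)$ to (6). The other blocks are covered by (13).

If $\hat d>b_n$, put $k^*=\lceil\hat d^{-3}\rceil\lesssim n\delta_n$. Replace a bounded number of blocks around $\tilde\tau$ by three blocks. The middle one is $B^*=[\tilde\tau-k^*/n,\tilde\tau+k^*/n]$, with value $\hat\theta_-$. The outer ones have lengths comparable to $\delta_n$ and values $\hat\theta_-$ and $\hat\theta_+$.

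By (17), the probability that this case occurs with $\tau$ outside the interior of $B^*$ is $O(|d|+1/n)$. Otherwise, on (11), $B^*$ contributes $O(|d|^2\log k^*+k^*|d|^4)=O(|d|)$, and (13) covers the rest. Since $|d|\le\Delta_n\to0$, the argument of Section 4.2 gives $D_n\to0$.

*Part (a), necessity.* Along a subsequence some fixed $d\ne0$ is admissible. Take $\theta_c=0$, and compare $\tau=1/2$ with $\tau=1/2+u/n$.

In $\mathcal E_n$ the total variation distance is at most $u$, which bounds the probability of a design point between the two locations. For $u=1$ it is bounded away from zero, because exactly one point falls there with probability tending to $e^{-1}$. In (2) the distance is $2\Phi(z_n\sqrt u)-1$, for some $z_n\ge0$ determined by the link.

Equivalence would make these distances agree asymptotically for every fixed $u$. The case $u=1$ forces $\liminf z_n>0$, and small $u$ then gives a contradiction.

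*Part (b).* By (17), $n(\tilde\tau-\tau)$ is uniformly bounded in probability. Given the sample, the laws of $\tilde\tau+V/n$ and $\tau^*$ differ in total variation by at most $|n\tilde\tau-\lfloor n\tau\rfloor|/(2l+1)$. So adjoining $\tau^*$ changes $\mathcal E_n$ by $o(1)$ in Le Cam distance.

Condition on $\tau^*$, and call $[\tau^*-2l/n,\tau^*+2l/n]$ the window. Outside it, $\theta=\theta^*$. The observations inside it differ from the Poisson process in $\mathcal F_n$ by $O(l/n+l(l/n)^\alpha)=o(1)$ in total variation.

Suppose first that we can draw observations under $\theta^*$. Set the window observations aside. Draw a new binomial window count, and fill the window with that many fresh observations. Then delete or add outside observations to make the total $n$. The result is a sample of size $n$ under $\theta^*$, independent of the observations set aside. The reverse operation inserts those observations in place of the new window observations and adjusts the outside count. Each direction uses $O(l)$ fresh draws in expectation.

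The regular pilot with $\tau^*$ as a block endpoint estimates $\theta^*$ uniformly within $O(\epsilon_n)$, with probability at least $1-1/n$. This holds for a sample under $\theta$ or under $\theta^*$, since their block averages differ by $O(l/(n\delta_n))=o(\epsilon_n)$. Making the fresh draws from this estimate adds $O(l\epsilon_n)+1/n=o(1)$ to the total variation error.

It remains to exchange the sample under $\theta^*$ for white noise. Its change point is known and is a block endpoint, so the regular pilot has cost $o(1)$ by (13), uniformly in $\tau^*$. Proposition 1 and the splitting argument of Section 4.2 complete the proof. ∎
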